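\documentclass[12pt]{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\osc}{osc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}

\title[Optimal learning with $\phi$- and $\beta$-mixing sequences]{Gradient Descent in Hilbert Spaces is Minimax Optimal at Every Rate of $\phi$- and $\beta$-Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

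\begin{abstract}
We determine, up to absolute constants, how accurately a convex Lipschitz loss on a Hilbert space can be minimized from $n$ samples with mixing coefficients $\phi_t\le p_t$. At confidence $1-\delta$ the minimax excess risk is of order $m^{-1/2}(1+\sum_{t\le m}p_t/\sqrt t)$, where $m=n/\log(1/\delta)$. For strongly convex losses it is the square of this quantity. Ordinary stochastic gradient descent attains both rates, without smoothness, stationarity, subsampling or mini-batches. In particular, the i.i.d.\ rates persist if and only if $\sum_t p_t/\sqrt t<\infty$. We also find the minimax expected excess risk of convex Lipschitz losses under $\beta$-mixing, where the corresponding condition is summability of the coefficients.
\end{abstract}
\maketitle

\section{Introduction}
Let $\K$ be a closed convex subset of a separable Hilbert space $W$, and let $(z_t)_{t\in\mathbb N}$ be a sequence of dependent samples whose conditional distributions approach a probability measure $\rho$. Each sample $z$ defines a convex loss $V_z$ on $\K$, with subgradients $\nabla V_z$ of norm at most $G$. To minimize $V=\int V_z\,d\rho$, one fixes $w_1\in\K$ and iterates
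\begin{equation}\label{eq:sgd}
w_{t+1}=\Pi_\K\bigl(w_t-\gamma_t\nabla V_{z_t}(w_t)\bigr),\qquad t\in\mathbb N,
\end{equation}
where $\Pi_\K$ is the projection onto $\K$. We ask how much accuracy is lost through the dependence, and whether another algorithm could lose less.

Our main finding answers both questions for $\phi$-mixing samples. Suppose that, given the past, the law of the sample $t$ steps ahead is within $p_t$ of $\rho$ in total variation, where $(p_t)$ is non-increasing. Put
\begin{equation}\label{eq:rate}
\Lambda_p(m)=1+\sum_{1\le t\le m}\frac{p_t}{\sqrt t},\qquad \eps_p(m)=\frac{\Lambda_p(m)}{\sqrt m},
\end{equation}
and let $m=n/\log(1/\delta)$. With probability $1-\delta$, an average of the first $n$ iterates has excess risk at most a constant multiple of
\[
GD\,\eps_p(m)\qquad\text{or}\qquad \frac{G^2}{\kappa}\,\eps_p(m)^2,
\]
when $\K$ has diameter $D$ or the losses are $\kappa$-strongly convex, respectively (Theorem~\ref{thm:upper}). No estimator does better by more than an absolute constant, whatever the sequence $(p_t)$ (Theorem~\ref{thm:lower}). In the strongly convex case the step sizes are the usual $2/(\kappa(t+1))$, so a single algorithm is optimal for all $n$, $\delta$ and $(p_t)$ at once.

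For polynomial decay $t^{-k}$, the i.i.d.\ rate therefore holds exactly when $k>1/2$. Under $\beta$-mixing the same algorithm is again optimal for convex Lipschitz losses, but the critical exponent is $1$ (Theorem~\ref{thm:beta}). Under Ibragimov's stronger form of $\phi$-mixing, which involves the entire future, every $k>0$ suffices (Proposition~\ref{prop:ibr}).

Our starting point is the work of Roy and Saminger-Platz~\cite{RS}, who carry the Hilbert space analysis of Smale and Yao~\cite{SY} over to stationary Markov chains. For quadratic losses and steps of order $t^{-\theta}$, they state the i.i.d.\ rate $t^{-\theta/2}$ for $k>1$ and the rate $t^{(1-k-\theta)/2}$ for $k<1$, under either kind of mixing. They leave the non-stationary case open. For their iteration under $\phi$-mixing we obtain $t^{-\theta\min\{k,1/2\}}$, with a logarithm at $k=1/2$, and we remove the loss they report at $\theta=1$ (Theorem~\ref{thm:quad}).

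For general convex losses, the basic results are those of Duchi \emph{et al.}~\cite{DAJJ} and Agarwal and Duchi~\cite{AD}. They decouple the iterate from the sample by a delay, and after tuning this gives the rate $n^{-k/(2k+1)}$. The same exponent appears in the delayed online-to-PAC conversions of Ab\'el\`es \emph{et al.}~\cite{ACN}. Ma \emph{et al.}~\cite{Ma} compare sampling schemes under the $\phi$-mixing coefficient used here. Their sample complexities for accuracy $\epsilon$ are $\epsilon^{-2-2/k}$ for the plain algorithm, $\epsilon^{-2-1/k}$ with subsampling, and, for $k<1$, $\epsilon^{-1-1/k}$ with mini-batches. Their assumptions ask only for convexity of $V$. When each $V_z$ is convex, our results show that the plain algorithm has the optimal complexity $\epsilon^{-\max\{2,1/k\}}$ for $k\ne1/2$, so neither modification can improve its worst-case order. Growing mini-batches for smooth problems with long-range dependence are studied in~\cite{GWW}. A separate line of work treats Markov chains with a finite mixing time; see \cite{Nag,DL,Even} and, recently, \cite{Kar,Sar}.

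For the average of a fixed bounded function, the series $\sum\phi_t/\sqrt t$ is familiar from the projective condition of Maxwell and Woodroofe~\cite{MW} and the exponential inequality of Peligrad, Utev and Wu~\cite{PUW}. See~\cite{ZBC} for an application to bandits. The difficulty in \eqref{eq:sgd} is that the function being averaged is chosen from the data. Uniform convergence is unavailable in infinite dimensions, and a non-smooth recursion cannot be linearized. The delay argument uses only that the iterates move by at most $\gamma GL$ in $L$ steps. We show that, on average, they move by an amount of order $\sqrt L$. This bound on the movement depends on the sampling error, which in turn depends on the movement. A Lyapunov function that remembers past iterates, with weights taken from the dependence structure, closes the two estimates without logarithmic loss.

The paper proceeds as follows. Section~\ref{sec:dep} defines the measures of dependence. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds under $\phi$-mixing, and Section~\ref{sec:beta} treats $\beta$-mixing. Section~\ref{sec:poly} specializes to polynomial decay. Appendix~\ref{app} states the standard inequalities that we use. Throughout, $C$ denotes an absolute constant that may change from line to line.

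\section{Measures of dependence}\label{sec:dep}
Let $(z_t)_{t\ge1}$ take values in a standard Borel space $Z$ and be adapted to a filtration $(\F_t)_{t\ge0}$. Write $\E_a$ for the conditional expectation given $\F_a$, and $P_a^t$ for the conditional law of $z_{a+t}$ given $\F_a$. Let $\rho$ be a probability measure on $Z$, and let $\TV(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$.

\begin{definition}
The \textbf{mixing coefficients} and the \textbf{block biases} of the sequence are, for $t\ge1$ and $j\ge0$,
\begin{gather*}
\phi_t=\sup_{a\ge0}\,\esssup\,\TV(P_a^t,\rho),\qquad
\beta_t=\sup_{a\ge0}\,\E\,\TV(P_a^t,\rho),\\
b_j=2^j\sup_{a\ge0}\,\esssup\,\TV\Bigl(2^{-j}\sum_{t=1}^{2^j}P_a^t,\ \rho\Bigr).
\end{gather*}
A \textbf{profile} is a sequence $1=p_0\ge p_1\ge p_2\ge\dots\ge0$.
\end{definition}

Up to normalization, $\phi_t$ and $\beta_t$ are the coefficients of \cite{AD}. For a stationary Markov chain they are those of \cite{RS}. A $\phi$-mixing Markov chain always mixes exponentially fast \cite[Section~3]{Br}, so the study of slower decay requires dropping the Markov property, as we do.

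Our upper bound involves the sequence only through
\[
\Lambda(m)=1+\sum_{j\ge0:\ 2^j\le m}2^{-j/2}b_j,\qquad \eps(m)=\frac{\Lambda(m)}{\sqrt m},\qquad m>0.
\]
Since $b_j\le\sum_{t\le2^j}\phi_t$ and $\sum_{j:2^j\ge t}2^{-j/2}\le4/\sqrt t$, we have
\begin{equation}\label{eq:compare}
\Lambda(m)\le4\Lambda_p(m)\qquad\text{if }\phi_t\le p_t\text{ for all }t.
\end{equation}
For a profile $p$ and $1\le m\le n$, monotonicity gives $p_{\lfloor m\rfloor}\le\sqrt2\,\eps_p(m)$, and hence
\begin{equation}\label{eq:mono}
\eps_p(n)\le\eps_p(m)+2p_{\lfloor m\rfloor}\le4\eps_p(m).
\end{equation}

A bounded measurable function $h$ on $Z$ is \emph{centered} if $\int h\,d\rho=0$. We write $\osc h=\sup h-\inf h$. If $h$ is an $\F_a$-measurable random centered function, then almost surely
\begin{equation}\label{eq:bias}
\Bigl|\E_a\sum_{t=1}^{2^j}h(z_{a+t})\Bigr|\le b_j\osc h.
\end{equation}
The numbers $b_j$ do not increase if we discard the first $a$ samples and condition on an event in $\F_a$. Bounds in terms of them may therefore be applied from any starting time.

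\subsection{Example}\label{ex:window}
Let $(\xi_t)_{t\in\mathbb Z}$ be i.i.d.\ real random variables. Independently, let $(N_t)$ be i.i.d.\ copies of a positive integer random variable $N$. The sequence
\begin{equation}\label{eq:window}
z_t=\operatorname{sign}(\xi_t+\xi_{t-1}+\dots+\xi_{t-N_t+1})
\end{equation}
is strictly stationary. Let $\rho$ be its marginal law and $\F_a=\sigma(\xi_s,N_s:s\le a)$. When $N_{a+t}\le t$, the sample $z_{a+t}$ uses only variables independent of $\F_a$. Thus $P_a^t$ and $\rho$ dominate a common measure of mass $\PP(N\le t)$, and $\phi_t\le\PP(N>t)$. These sequences will turn out to be least favorable.

\section{The gradient descent algorithm under $\phi$-mixing}\label{sec:upper}
We consider \eqref{eq:sgd} with a deterministic starting point. All losses and subgradients are jointly measurable.

\begin{assumption}\label{A1}
The function $V(w)=\int V_z(w)\,d\rho(z)$ is finite on $\K$ and has a minimizer $w^\star\in\K$.
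\end{assumption}

\begin{assumption}\label{A2}
There are $G>0$ and $\kappa\ge0$ such that, for all $z\in Z$ and $u,w\in\K$, we have $\|\nabla V_z(w)\|\le G$ and
\[
V_z(u)\ge V_z(w)+\langle\nabla V_z(w),u-w\rangle+\frac\kappa2\|u-w\|^2.
\]
\end{assumption}

For example, let $W$ be a reproducing kernel Hilbert space with $K(x,x)\le1$, and let $V_{(x,y)}(f)=\ell(f(x),y)+\frac\lambda2\|f\|_K^2$. If $\ell(\cdot,y)$ is convex and $1$-Lipschitz, as are the hinge and quantile losses, then Assumption~\ref{A2} holds on the ball of radius $1/\lambda$ with $G=2$ and $\kappa=\lambda$.

Three propositions prepare the proof of Theorem~\ref{thm:upper}. In all of them we fix $n\in\mathbb N$ and $1\le x\le n$, and write
\[
m=n/x,\qquad J=\lfloor\log_2m\rfloor,\qquad\Lambda=\Lambda(m),\qquad\eps=\eps(m).
\]
Note that $\sqrt n\le\Lambda\sqrt n\le\Lambda\sqrt{nx}=n\eps$.

The first proposition bounds the sampling error of a function that changes with the data. Its dyadic decomposition follows the idea of \cite{PUW}, where the function is fixed, and resembles the proof of L\^e's stochastic sewing lemma~\cite{Le}.

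\begin{proposition}\label{prop:sum}
For $1\le t\le n$, let $h_t$ be an $\F_{t-1}$-measurable random centered function with $\osc h_t\le H$, where $H$ is a constant. Put $h_t=0$ for all other $t$. With probability at least $1-e^{-x}$,
\[
\sum_{t=1}^nh_t(z_t)\le\sum_{j=0}^{J-1}\frac{b_j}{2^{j+1}}\sum_{t\ge1}\osc(h_t-h_{t-2^j})+3Hn\eps .
\]
\end{proposition}
\begin{proof}
Set
\[
S_j(a,h)=\sum_{t=a}^{a+2^j-1}h(z_t),\qquad U_j=2^{-j}\sum_{a=1}^n\E_{a-1}S_j(a,h_a).
\]
Let $j<J$ and $L=2^j$. From $S_{j+1}(a,h)=S_j(a,h)+S_j(a+L,h)$ we obtain
\begin{equation}\label{eq:scale}
U_j-U_{j+1}=\frac1{2L}\sum_{a\ge1}\E_{a-1}S_j(a,h_a-h_{a-L})+M_j,
\end{equation}
where
\[
M_j=\frac1{2L}\sum_{a=1}^n(\E_{a+L-1}-\E_{a-1})S_j(a+L,h_a).
\]
By \eqref{eq:bias}, the first term on the right of \eqref{eq:scale} is at most the $j$th term of the asserted bound. Also by \eqref{eq:bias},
\[
|U_J|\le2^{-J}nHb_J\le2^{-J/2}nH\Lambda\le\sqrt2\,Hn\eps.
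\]
With $M_{-1}=\sum_t(h_t(z_t)-\E_{t-1}h_t(z_t))$ we have
\[
\sum_{t=1}^nh_t(z_t)=M_{-1}+\sum_{j=0}^{J-1}(U_j-U_{j+1})+U_J,
\]
so it remains to bound $M=\sum_{j=-1}^{J-1}M_j$.

Split the sum defining $M_j$ according to the residue of $a$ modulo $L$. Each of the $L$ parts consists of at most $2n/L$ martingale differences. Each difference is obtained by conditionally centering a variable with values in $[-Hb_j,Hb_j]$. By Lemma~\ref{lem:azuma}, $M_j$ is sub-Gaussian with parameter $Hb_j\sqrt{n/L}$. Likewise, $M_{-1}$ is sub-Gaussian with parameter $H\sqrt n$. Hence $M$ is sub-Gaussian with parameter $H\Lambda\sqrt n$, and
\[
M\le H\Lambda\sqrt{2nx}=\sqrt2\,Hn\eps
\]
with probability at least $1-e^{-x}$. Since $2\sqrt2\le3$, the result follows.
\end{proof}

In particular, let $h_t=h$ for $1\le t\le n$, with $h$ being $\F_0$-measurable and $\osc h\le1$. The sum over $j$ is then at most $\sum_{j<J}b_j\le n\eps$, so
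\begin{equation}\label{eq:fixed}
\PP\Bigl(\sum_{t=1}^nh(z_t)>4\Lambda(n/x)\sqrt{nx}\Bigr)\le e^{-x},\qquad x\ge1.
\end{equation}
For $x>n$ this holds trivially.

To treat $\kappa=0$ and $\kappa>0$ together, we next study the recursion
\begin{equation}\label{eq:aux}
y_{t+1}=\Pi_{\K_{t+1}}\bigl(y_t-\gamma\nabla f_t(y_t,z_t)\bigr),
\end{equation}
with a constant step $\gamma>0$ and a deterministic $y_1\in\K_1$. Write $\bar f_t(y)=\int f_t(y,z)\,d\rho(z)$. We require the following.
\begin{enumerate}
\item[(H1)] The sets $\K_1\subseteq\K_2\subseteq\cdots$ are closed, convex and contain $0$. We have $f_t(0,z)=0$, and $f_t(\cdot,z)$ has a subgradient $\nabla f_t(y,z)$ of norm at most $G$ at each $y\in\K_t$.
\item[(H2)] $0\le\bar f_t(y)\le\bar f_s(y)$ for $s\le t$ and $y\in\K_s$.
\item[(H3)] $|f_t(y,z)-f_s(y,z)|\le2G\|y\|(t-s)/t$ for $s\le t$ and $y\in\K_s$.
\end{enumerate}
Put $y_t=0$ for $t\le0$. Define weights on the scales $0\le j\le J$ and on the lags $l\ge0$ by
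\[
\lambda_0=\frac{1+b_0}\Lambda,\qquad\lambda_j=\frac{2^{-j/2}b_j}\Lambda\quad(1\le j\le J),\qquad
\pi_l=\sum_{j\le J:\ 2^j>l}2^{-j}\lambda_j .
\]
Both families sum to one. With the centered functions $e_t(y)=\bar f_t(y)-f_t(y,\cdot)$, set
\begin{gather*}
d_t^2=\sum_{j=0}^J\lambda_j2^{-j}\|y_t-y_{t-2^j}\|^2,\qquad
g_t=3e_t(y_t)-\sum_{l\ge0}\pi_le_t(y_{t-l}),\\
X_s=2\|y_s\|^2+\sum_{t=1}^sd_t^2+4\gamma\sum_{t=1}^{s-1}\bar f_t(y_t).
\end{gather*}
Both $g_t$ and $X_t$ are $\F_{t-1}$-measurable. The next proposition holds path by path. It compares the iterate with its own past, a device used by Shamir and Zhang~\cite{SZ} to study the last iterate with independent data.

\begin{proposition}\label{prop:memory}
Under {\rm(H1)} and {\rm(H2)}, for every $s\ge1$,
\[
X_s\le3\|y_1\|^2+3(s-1)\gamma^2G^2+2\gamma\sum_{t=1}^{s-1}g_t(z_t).
\]
\end{proposition}
\begin{proof}
The projection is non-expansive. Together with the subgradient inequality, this gives, for every $u\in\K_t$,
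\begin{equation}\label{eq:step}
\|y_{t+1}-u\|^2\le\|y_t-u\|^2-2\gamma\bigl(f_t(y_t,z_t)-f_t(u,z_t)\bigr)+\gamma^2G^2.
\end{equation}
Let $\mathcal L_t=2\|y_t\|^2+\sum_l\pi_l\|y_t-y_{t-l}\|^2$. For $l\ge1$, the difference $\pi_{l-1}-\pi_l$ equals $2^{-j}\lambda_j$ if $l=2^j$ with $j\le J$, and vanishes otherwise. Therefore
\[
2\|y_{t+1}\|^2+\sum_l\pi_l\|y_{t+1}-y_{t-l}\|^2=\mathcal L_{t+1}+d_{t+1}^2 .
\]
At $t=0$ this reads $\mathcal L_1+d_1^2=3\|y_1\|^2$. For $t\ge1$, add \eqref{eq:step} with weight $2$ for $u=0$ and with weights $\pi_l$ for $u=y_{t-l}$. We get
\[
\mathcal L_{t+1}+d_{t+1}^2\le\mathcal L_t-6\gamma\bar f_t(y_t)+2\gamma\sum_l\pi_l\bar f_t(y_{t-l})+2\gamma g_t(z_t)+3\gamma^2G^2 .
\]
By (H2) and $\bar f_t(0)=0$,
\[
\sum_{t=1}^{s-1}\sum_l\pi_l\bar f_t(y_{t-l})\le\sum_{t=1}^{s-1}\bar f_t(y_t).
\]
Summing over $t<s$ and using $\mathcal L_s\ge2\|y_s\|^2$ completes the proof.
\end{proof}

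The movement $\sum d_t^2$ contained in $X_s$ is what we need to apply Proposition~\ref{prop:sum} to $g_t$.

\begin{proposition}\label{prop:stop}
Assume {\rm(H1)--(H3)}, and suppose that $\|y_t\|\le D$ for all $t$, where $D\le\infty$. Let $R>0$ be a constant with
\begin{equation}\label{eq:R}
R^2\ge3\|y_1\|^2+3n\gamma^2G^2+40\gamma GR\Lambda\sqrt n+48\gamma G\min\{R,D\}\,n\eps .
\end{equation}
Then $\max_{s\le n+1}X_s\le R^2$ with probability at least $1-e^{-x}$. The choice $R=2\|y_1\|+90\gamma Gn\eps$ always satisfies \eqref{eq:R}.
\end{proposition}
\begin{proof}
Let $T$ be the first $s\le n+1$ with $X_s>R^2$, and let $T=n+1$ if there is none. Put $h_t=g_t$ for $1\le t<T$ and $h_t=0$ otherwise. Then $h_t$ is centered and $\F_{t-1}$-measurable. Moreover, $\|y_t\|\le\min\{R,D\}$ for $t<T$, and $\sum_{t<T}d_t^2\le R^2$. Conditions (H1) and (H3) give
\[
\osc\bigl(e_t(y)-e_t(y')\bigr)\le2G\|y-y'\|,\qquad
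\osc\bigl(e_t(y)-e_s(y)\bigr)\le4G\|y\|\frac{t-s}t .
\]
In particular, $\osc h_t\le H:=8G\min\{R,D\}$.

Fix $L=2^j\le n$. For $L<t<T$, the same two inequalities yield
\[
\osc(h_t-h_{t-L})\le6G\|y_t-y_{t-L}\|+2G\sum_l\pi_l\|y_{t-l}-y_{t-l-L}\|+16GR\frac Lt .
\]
Any other non-zero difference has $1\le t\le L$ or $T\le t<T+L$. In these cases one of $h_t,h_{t-L}$ vanishes, so the oscillation is at most $8GR$. Since $L(1+\log(n/L))\le2\sqrt{nL}$, it follows that
\[
\sum_{t\ge1}\osc(h_t-h_{t-L})\le8G\sum_{1\le t<T}\|y_t-y_{t-L}\|+32GR\sqrt{nL}.
\]
Now $2^{-j/2}b_j\le\Lambda\lambda_j$, and $\sum_j\lambda_j2^{-j/2}\|y_t-y_{t-2^j}\|\le d_t$ by Jensen's inequality. Hence
\[
\sum_{j<J}\frac{b_j}{2^{j+1}}\sum_{t\ge1}\osc(h_t-h_{t-2^j})
\le4G\Lambda\sum_{1\le t<T}d_t+16GR\Lambda\sqrt n\le20GR\Lambda\sqrt n .
\]
By Proposition~\ref{prop:sum}, with probability at least $1-e^{-x}$,
\[
\sum_{1\le t<T}g_t(z_t)\le20GR\Lambda\sqrt n+24G\min\{R,D\}\,n\eps .
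\]
On this event, Proposition~\ref{prop:memory} and \eqref{eq:R} give $X_T\le R^2$. By the definition of $T$, no $s\le n+1$ then has $X_s>R^2$.

For the last assertion, put $v=\gamma Gn\eps$. The right side of \eqref{eq:R} is at most $3\|y_1\|^2+3v^2+88Rv$. If $R=2\|y_1\|+90v$, then $R(R-88v)\ge4\|y_1\|^2+180v^2$, as required.
\end{proof}

We can now prove the main result. The steps and weights in part (ii) are those of Lacoste-Julien, Schmidt and Bach~\cite{LSB}. For independent samples, that part recovers the high-probability rate of~\cite{HLR}.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{A1} and~\ref{A2} hold. Let $e^{-n}\le\delta\le e^{-1}$ and $m=n/\log(1/\delta)$, and let $p$ be a profile with $\phi_t\le p_t$ for all $t$.
\begin{enumerate}[\rm(i)]
\item Suppose that $\K$ has diameter at most $D$ and $\gamma_t=\gamma$. With probability at least $1-\delta$, the average $\bar w_n=\frac1n\sum_{t=1}^nw_t$ satisfies
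\[
V(\bar w_n)-V(w^\star)\le\frac{3D^2}{2\gamma n}+402\,\gamma G^2\Lambda(m)^2+24\,GD\,\eps(m).
\]
For $\gamma=D/(G\Lambda_p(n)\sqrt n)$, the right side is at most $CGD\,\eps_p(m)$.
\item Suppose that $\kappa>0$ and $\gamma_t=2/(\kappa(t+1))$. Put $\tilde w_n=\frac2{n(n+1)}\sum_{t=1}^ntw_t$. With probability at least $1-\delta$,
\[
\|w_{n+1}-w^\star\|\le\frac{CG}\kappa\,\eps(m),\qquad
V(\tilde w_n)-V(w^\star)\le\frac{CG^2}\kappa\,\eps(m)^2 .
\]
Here $\eps(m)\le4\eps_p(m)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $x=\log(1/\delta)$ and write $r_t=w_t-w^\star$.

(i) Let $y_t=r_t$, $\K_t=\K-w^\star$ and $f_t(y,z)=V_z(w^\star+y)-V_z(w^\star)$. Conditions (H1)--(H3) hold. Since $40\gamma GR\Lambda\sqrt n\le R^2/2+800\gamma^2G^2\Lambda^2n$, condition \eqref{eq:R} is satisfied by
\[
R^2=6D^2+1606\,\gamma^2G^2\Lambda^2n+96\,\gamma GDn\eps .
\]
Convexity gives $V(\bar w_n)-V(w^\star)\le X_{n+1}/(4\gamma n)$, so Proposition~\ref{prop:stop} proves the first bound. The second follows from \eqref{eq:compare} and \eqref{eq:mono}.

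(ii) Strong convexity and the minimality of $w^\star$ give, for $w^\star+r\in\K$,
\begin{equation}\label{eq:growth}
\frac\kappa2\|r\|^2\le V(w^\star+r)-V(w^\star)\le G\|r\|-\frac\kappa2\|r\|^2 .
\end{equation}
In particular, $\|r\|\le G/\kappa$. The function
\[
F_z(r)=V_z(w^\star+r)-V_z(w^\star)-\frac\kappa4\|r\|^2
\]
is convex and vanishes at $0$. Its subgradient $\nabla F_z(r)=\nabla V_z(w^\star+r)-\frac\kappa2r$ has norm at most $3G/2$. Set
\[
y_t=tr_t,\qquad\K_t=t(\K-w^\star),\qquad f_t(y,z)=tF_z(y/t).
\]
Because $(t+1)(r_t-\gamma_t\nabla V_{z_t}(w_t))=y_t-\frac2\kappa\nabla F_{z_t}(r_t)$, the sequence $(y_t)$ follows \eqref{eq:aux} with $\gamma=2/\kappa$.

We check (H1)--(H3) with $3G/2$ in place of $G$. The first is clear. By \eqref{eq:growth},
\[
\bar f_t(y)\ge\frac t2\bigl(V(w^\star+y/t)-V(w^\star)\bigr)\ge0.
\]
Also, $tF_z(y/t)$ is non-increasing in $t$, since $F_z$ is convex with $F_z(0)=0$. This proves (H2). Condition (H3) follows from
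\[
f_t(y,z)-f_s(y,z)=(t-s)F_z(y/t)+s\bigl(F_z(y/t)-F_z(y/s)\bigr).
\]
Proposition~\ref{prop:stop} now applies with $R=2\|r_1\|+270Gn\eps/\kappa\le272Gn\eps/\kappa$. With probability at least $1-\delta$,
\[
2(n+1)^2\|r_{n+1}\|^2+\frac4\kappa\sum_{t=1}^nt\bigl(V(w_t)-V(w^\star)\bigr)\le X_{n+1}\le R^2.
\]
Both bounds follow, the second by convexity of $V$.
\end{proof}

\begin{remark}
The step size in (i) does not depend on $\delta$. If $\sum_t\phi_t/\sqrt t<\infty$, the usual choice $\gamma=D/(G\sqrt n)$ already gives the rate $\sqrt{\log(1/\delta)/n}$. For a Markov chain with mixing time $\tau$ and any initial state, $\Lambda\le C\sqrt\tau$. The bounds with the prescribed steps then become $CGD\sqrt{\tau\log(1/\delta)/n}$ and $CG^2\tau\log(1/\delta)/(\kappa n)$.
\end{remark}

\begin{remark}
If the profile is unknown in (i), run the steps $2^{-i}D/(G\sqrt n)$, $0\le i\le\log_2(3\sqrt n)$, in parallel. One of them is within a factor $2$ of the prescribed step. Select the average with the smallest empirical loss on the next $n$ samples. By \eqref{eq:fixed} and a union bound, the selected point satisfies the bound $CGD\,\eps_p(m)$ with $\delta$ replaced by $\delta/(C\log(2n))$ in the definition of $m$. For $\delta\le1/\log(2n)$ this changes only the constant.
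\end{remark}

\begin{remark}
Part (i) also holds for mirror descent with respect to any norm. Let $B$ be the Bregman divergence of a $1$-strongly convex mirror map, and measure subgradients in the dual norm. Inequality \eqref{eq:step} holds with $2B(u,y)$ in place of $\|y-u\|^2$. The rest of the proof uses only $B(y,y)=0$ and $2B(u,y)\ge\|y-u\|^2$. One takes $D^2$ to bound both the squared diameter and $2B(w^\star,w_1)$.
\end{remark}

\section{A matching lower bound}\label{sec:lower}
By an estimator we mean any measurable function of $z_1,\dots,z_n$ with values in $\K$. It may depend on the losses, on $p$ and on $\delta$.

\begin{theorem}\label{thm:lower}
Let $p$ be a profile, $e^{-n}\le\delta\le e^{-2}$, $m=n/\log(1/\delta)$, and $G,D,\kappa>0$. There are two strictly stationary $\{-1,1\}$-valued sequences with $\phi_t\le p_t$ for all $t$ that have the following property. In each problem below, every estimator $\hat w$ satisfies the stated inequalities with probability greater than $\delta$ for at least one of the two sequences.
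\begin{enumerate}[\rm(i)]
\item For $\K=[-D/2,D/2]$ and $V_z(w)=-Gzw$,
\[
V(\hat w)-V(w^\star)\ge\frac{GD}{36}\,\eps_p(m).
\]
\item For $\K=[-G/(2\kappa),G/(2\kappa)]$ and $V_z(w)=\frac\kappa2w^2-\frac G2zw$,
\[
|\hat w-w^\star|\ge\frac G{36\kappa}\,\eps_p(m),\qquad V(\hat w)-V(w^\star)\ge\frac{G^2}{2592\kappa}\,\eps_p(m)^2 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $M=\lfloor m\rfloor$, and let $N\in\{1,\dots,M\}$ satisfy $\PP(N>t)=p_t$ for $0\le t<M$. Use the sequence \eqref{eq:window}, with $\xi_t$ Gaussian of variance one and mean $\pm\mu$, where $\mu=1/(4\sqrt m)$. For both signs, $\phi_t\le p_t$ by Section~\ref{ex:window}.

The two means of $z_t$ are $\pm\nu$, where $\nu=\E[2\Phi(\mu\sqrt N)-1]$ and $\Phi$ is the standard normal distribution function. We have $2\Phi(u)-1\ge2u/3$ for $0\le u\le1/4$. Furthermore, $\E\sqrt N\ge1$ and
\[
\E\sqrt N=\sum_{t=0}^{M-1}p_t\bigl(\sqrt{t+1}-\sqrt t\bigr)\ge\frac12\sum_{t=1}^M\frac{p_t}{\sqrt t}.
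\]
Thus $\E\sqrt N\ge\Lambda_p(m)/3$ and $\nu\ge\eps_p(m)/18$.

The sample is a function of $N_1,\dots,N_n$ and of at most $2n$ of the Gaussian variables. The Kullback--Leibler divergence between its two laws is therefore at most $4n\mu^2=\frac14\log(1/\delta)$. By Lemma~\ref{lem:test}, under one of these laws the event $\hat w\cdot\E z_1\le0$ has probability at least $\frac14\delta^{1/4}>\delta$.

On this event the excess risk in (i) is at least $GD\nu/2$. In (ii) we have $w^\star=\pm G\nu/(2\kappa)$, so $|\hat w-w^\star|\ge G\nu/(2\kappa)$, and the excess risk equals $\frac\kappa2|\hat w-w^\star|^2$.
\end{proof}

\begin{remark}
By Theorems~\ref{thm:upper} and~\ref{thm:lower}, the i.i.d.\ rates are attainable uniformly over all sequences with $\phi_t\le p_t$ if and only if $\sum_tp_t/\sqrt t<\infty$. In the worst case over this class, non-smooth convex optimization in a Hilbert space is no harder than estimating the mean of a sequence of signs.
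\end{remark}

\section{$\beta$-mixing sequences}\label{sec:beta}
The answer changes when the conditional laws are close to $\rho$ only on average. For a profile $p$, let $B(q)=\sum_{t=0}^{q-1}p_t$, and let $q_n$ be the largest integer $q$ with $q^2\le nB(q)$. Then $1\le q_n\le n$. The upper bound below is a telescoped form of the delay argument of \cite{DAJJ,AD}.

\begin{theorem}\label{thm:beta}
Let Assumptions~\ref{A1} and~\ref{A2} hold, let $\K$ have diameter at most $D$, and let $\beta_t\le p_t$ for all $t$. For $\gamma_t=D/(Gq_n)$,
\[
\E V(\bar w_n)-V(w^\star)\le15\,GD\,\frac{q_n}n .
\]
Conversely, there are $G$-Lipschitz linear losses on $[-D/2,D/2]$ and two strictly stationary Markov chains with $\beta_t\le p_t$, such that every estimator has expected excess risk at least $GDq_n/(120n)$ for one of the chains.
\end{theorem}
\begin{proof}
Write $q=q_n$ and $\gamma=D/(Gq)$. Maximality gives $B(q+1)<(q+1)^2/n$, so $B(q)\le4q^2/n$ and $p_q\le2q/n$. Let $e(w)$ be the centered function $z\mapsto V(w)-V(w^\star)-V_z(w)+V_z(w^\star)$. For $t>q$,
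\[
e(w_t)=e(w_{t-q+1})+\sum_{l=1}^{q-1}\bigl(e(w_{t-l+1})-e(w_{t-l})\bigr).
\]
The first term is $\F_{t-q}$-measurable with oscillation at most $2GD$. The $l$th summand is $\F_{t-l}$-measurable with oscillation at most $2\gamma G^2$. Hence
\[
\E\,e(w_t)(z_t)\le2GDp_q+2\gamma G^2(B(q)-1).
\]
For $t\le q$ we use the bound $2GD$. Summing the one-step inequality \eqref{eq:step} with the minimizer as comparison point gives
\[
\E V(\bar w_n)-V(w^\star)\le\frac{D^2}{2\gamma n}+2\gamma G^2B(q)+2GD\Bigl(p_q+\frac qn\Bigr)\le15\,GD\,\frac qn .
\]

For the converse we use a queue with infinitely many servers. Let $N\in\{1,\dots,q\}$ satisfy $\PP(N>t)=p_t$ for $t<q$, so that $\E N=B(q)$. Put $\mu=1/(2\sqrt{nB(q)})$, and note that $\mu q\le1/2$. At each integer time, customers with service length $l\le q$ and sign $s\in\{-1,1\}$ arrive in independent Poisson numbers with means
\[
\frac{\PP(N=l)}{2l}\cdot\frac{1\pm s\mu l}2 .
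\]
Each customer is present for $l$ consecutive times. Let $z_t$ be the multiset of remaining service lengths and signs of the customers present at time $t$. For either choice of $\pm$, this is a strictly stationary Markov chain on a countable space.

The expected number of customers present at both times $0$ and $t$ is at most $p_t/2$. Let $\rho_t$ be the law of the configuration at time $t$ formed by those who arrive after time $0$. Then $\E\,\TV(P_0^t,\rho_t)$ and $\TV(\rho,\rho_t)$ are both at most $p_t/2$. Thus $\beta_t\le p_t$.

Let $s(z)$ be the sign of the customer in $z$ if there is exactly one, and $0$ otherwise. Take $V_z(w)=-Gs(z)w$. The number of customers present is Poisson with mean $1/2$, so $\E s(z_1)=\pm\nu$ with
\[
\nu=\tfrac12e^{-1/2}\mu B(q)\ge\frac q{7n}.
\]
Customers of length $l$ affect the sample through at most $2n$ arrival times. The divergence between signs with means $\pm u$ is at most $3u^2$ for $0\le u\le1/2$. Hence the divergence between the two laws of the sample is at most
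\[
2n\sum_l\frac{\PP(N=l)}{2l}\,3\mu^2l^2=\frac34 .
\]
By Lemma~\ref{lem:test}, for one of the chains the excess risk is at least $GD\nu/2$ with probability at least $\frac14e^{-3/4}$. This gives the stated bound.
\end{proof}

Since $q_n\to\infty$ and $q_n^2\le nB(q_n)\le4q_n^2$, the minimax rate is $O(n^{-1/2})$ if and only if $\sum_tp_t<\infty$.

\section{Learning rates under polynomial decay}\label{sec:poly}
Let $p_t=\min\{1,bt^{-k}\}$ with $b,k>0$. Up to factors depending on $b$ and $k$, the rates $\eps_p(m)$ and $q_n/n$ are, respectively,
\[
\omega(m)=\begin{cases}m^{-k},&k<1/2,\\ m^{-1/2}\log(e^2m),&k=1/2,\\ m^{-1/2},&k>1/2,\end{cases}
\qquad\text{and}\qquad
\begin{cases}n^{-k/(1+k)},&k<1,\\ (n^{-1}\log(en))^{1/2},&k=1,\\ n^{-1/2},&k>1.\end{cases}
\]
Thus $\phi$- and $\beta$-mixing lead to different minimax rates for every $k\le1$.

For a strictly stationary sequence $(z_t)_{t\in\mathbb Z}$ with marginal law $\rho$ and its natural filtration, Ibragimov's coefficient is
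\[
\phi_t^*=\sup\bigl\{|\PP(B\mid A)-\PP(B)|:\ A\in\F_0,\ \PP(A)>0,\ B\in\sigma(z_s:s\ge t)\bigr\}.
\]
It is classical that logarithmic decay of this coefficient suffices for linear bounds on variances~\cite{Ib}. A similar doubling argument bounds $\Lambda$.

\begin{proposition}\label{prop:ibr}
Let $\psi(u)=u\sqrt{\log(e/u)}$, with $\psi(0)=0$. For a strictly stationary sequence,
\[
\Lambda(m)\le C\exp\Bigl(C\sum_{i\ge0:\ 2^i\le m}\psi(\phi^*_{2^i})\Bigr).
\]
Consequently, if $\phi_t^*=O((\log t)^{-a})$ for some $a>1$, then Theorem~\ref{thm:upper} gives the i.i.d.\ rates with the usual step sizes. If only $\phi_t^*\to0$, it gives excess risks $n^{-1/2+o(1)}$ and $n^{-1+o(1)}$ for fixed $\delta$.
\end{proposition}
\begin{proof}
Let $j\ge1$, $L=2^j$ and $g=2^{\lfloor j/4\rfloor}$. Fix a centered $h$ with $\osc h\le1$ and an event $A\in\F_0$ of positive probability. The sum $S=\sum_{t=g}^{g+L-1}h(z_t)$ has mean zero and differs from $\sum_{t=1}^Lh(z_t)$ by at most $g$.

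Put $v=4\Lambda(L)\sqrt L$. By \eqref{eq:fixed}, the events $\{S>u\}$ and $\{S<-u\}$ each have probability at most $e^{1-u^2/v^2}$ for $u\ge0$, under both $\PP$ and $\PP(\cdot\mid A)$. Their probabilities under the two measures differ by at most $\phi_g^*$. Therefore
\[
|\E[S\mid A]|\le2\int_0^\infty\min\{\phi_g^*,e^{1-u^2/v^2}\}\,du\le Cv\,\psi(\phi_g^*).
\]
Let $h$ run through the centered indicators of a countable generating algebra of $Z$. We obtain
\[
2^{-j/2}b_j\le2^{-j/4}+C\Lambda(2^j)\psi(\phi_g^*).
\]
The tower property gives $b_j\le2b_{j-1}$, so $\Lambda(2^j)\le3\Lambda(2^{j-1})$. It follows that
\[
\Lambda(2^j)\le\Lambda(2^{j-1})\bigl(1+2^{-j/4}+C\psi(\phi_g^*)\bigr).
\]
Iterating from $\Lambda(1)\le2$ proves the bound. It shows that $\Lambda$ is bounded in the first case of the statement, and that $\Lambda(m)=m^{o(1)}$ in the second.
\end{proof}

Finally, we return to the unprojected iteration of \cite{SY,RS}. We compare it with a weighted average of the noise, an approach used in stochastic approximation by Chong, Wang and Kulkarni~\cite{CWK}.

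\begin{theorem}\label{thm:quad}
Let $\K=W$ and $\nabla V_z(w)=A(z)(w-w^\star)+\zeta(z)$, where $A(z)$ is symmetric,
\[
0<\kappa I\le A(z)\le\eta I,\qquad\|\zeta(z)\|\le\sigma,\qquad\int\zeta\,d\rho=0.
\]
Put $\alpha=\kappa/\eta$ and $\gamma_t=1/(\eta t^\theta)$. If $\phi_t\le bt^{-k}$, then
\[
\bigl(\E\|w_t-w^\star\|^2\bigr)^{1/2}=
\begin{cases}O\bigl(\omega(t^\theta)\bigr),&0<\theta<1,\\[2pt] O\bigl(t^{-\alpha}+\omega(t)\bigr),&\theta=1,\ \alpha\ne\min\{k,1/2\}.\end{cases}
\]
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:stop} with $f_t(y,z)=\langle\zeta(z),y\rangle$, $\K_t=W$ and $y_1=0$. A sum of $N$ consecutive values $\zeta(z_i)$ has norm at most $90\sigma\Lambda(N)\sqrt{Nx}$ with probability at least $1-e^{-x}$. This holds for all $x\ge1$, trivially so for $x>N$. Their average therefore has root mean square norm $O(\omega(N))$.

Let $u_1=0$ and $u_{t+1}=(1-t^{-\theta})u_t-\gamma_t\zeta(z_t)$. Then
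\[
u_{t+1}=-\frac1\eta\sum_{i=1}^ta_i\zeta(z_i),\qquad a_i=i^{-\theta}\prod_{l=i+1}^t(1-l^{-\theta}).
\]
The $a_i$ sum to one, and they are non-decreasing because $i^\theta-1\le(i-1)^\theta$. Put $a_0=0$. The sum above is then a convex combination of the averages of the last $N$ terms, with weights $c_N=N(a_{t-N+1}-a_{t-N})$, and $\sum_Nc_N/N=t^{-\theta}$. Since $\omega(s)$ is non-increasing and $s\omega(s)$ is non-decreasing, $\omega(N)\le(1+t^\theta/N)\omega(t^\theta)$. Thus $(\E\|u_{t+1}\|^2)^{1/2}=O(\omega(t^\theta))$.

The difference $v_t=w_t-w^\star-u_t$ satisfies
\[
v_{t+1}=(I-\gamma_tA(z_t))v_t+\gamma_t(\eta I-A(z_t))u_t .
\]
With $Q_i=\prod_{l=i+1}^t(1-\alpha l^{-\theta})$, this gives
\[
\|v_{t+1}\|\le Q_0\|w_1-w^\star\|+\sum_{i=1}^ti^{-\theta}Q_i\|u_i\| .
\]
If $\theta<1$, the terms with $i\le t/2$ decay faster than any power of $t$, while $\sum_ii^{-\theta}Q_i\le1/\alpha$. If $\theta=1$, then $Q_i\le((i+1)/(t+1))^\alpha$. In both cases Minkowski's inequality gives the result.
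\end{proof}

\begin{remark}
For $\theta<1$ the iterates converge for every $k>0$, whereas the bound in \cite{RS} tends to zero only for $k>1-\theta$. For $\theta=1$, $\alpha<1/2$ and $k>\alpha$, we obtain the i.i.d.\ rate $t^{-\alpha}$. The rate stated in \cite{RS} under exponential mixing is $t^{-\alpha/2}$.
\end{remark}

\section{Conclusion}
For convex Lipschitz losses on a Hilbert space, the worst-case cost of $\phi$-mixing is the factor $1+\sum_{t\le m}p_t/\sqrt t$, where $m=n/\log(1/\delta)$. For strongly convex losses it is the square of this factor. Ordinary gradient descent attains these rates, also for non-stationary samples. Under $\beta$-mixing it remains optimal for convex Lipschitz losses, although the cost can be larger by a power of $n$.

Two questions are not settled here. Our minimax bounds use bounded subgradients, and we do not know the corresponding rates under moment conditions. Our bounds on function values concern averaged iterates, and it would be interesting to obtain the same rates for the last iterate.

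\appendix
\section{Standard inequalities}\label{app}
A real random variable $Y$ is \emph{sub-Gaussian with parameter} $s$ if $\E e^{\lambda Y}\le e^{\lambda^2s^2/2}$ for all $\lambda\in\mathbb R$.

\begin{lemma}\label{lem:azuma}
\leavevmode
\begin{enumerate}[\rm(a)]
\item Let $Y_1,\dots,Y_N$ be adapted to $(\mathcal G_i)$, with $|Y_i|\le c$. Then $\sum_i(Y_i-\E[Y_i\mid\mathcal G_{i-1}])$ is sub-Gaussian with parameter $c\sqrt N$.
\item A finite sum of arbitrarily dependent sub-Gaussian variables with parameters $s_i$ is sub-Gaussian with parameter $\sum_is_i$.
\item If $Y$ is sub-Gaussian with parameter $s$, then $\PP(Y>s\sqrt{2x})\le e^{-x}$ for $x>0$.
\end{enumerate}
\end{lemma}
Part (a) is Hoeffding's lemma~\cite{Ho} applied conditionally. Parts (b) and (c) follow from the inequalities of H\"older and Markov, respectively.

\begin{lemma}[Bretagnolle--Huber; see {\cite[Chapter~2]{Ts}}]\label{lem:test}
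For probability measures $P,Q$ and any event $A$,
\[
\max\{P(A),Q(A^c)\}\ge\tfrac14\exp\bigl(-\mathrm{KL}(P\,\|\,Q)\bigr).
\]
\end{lemma}

\end{document}
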